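# Anonymous Correlated Privacy Mechanisms for Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated noise lets an untrusted server estimate the sum of $n$ private vectors in one round, with the accuracy of a trusted curator. In the CorDP-DME protocol of Vithana, Cadambe, Calmon and Jeong, tolerating $p$ dropouts multiplies the squared error by about $p$. That protocol's decoder never uses the identities of the senders. We ask what dropouts cost when these identities are removed. For every fixed dimension $d$ and privacy level, we determine the minimax error up to logarithmic factors, for up to $n/4$ dropouts and $n/4$ colluding users. The result covers arbitrary correlated keys, encoders and decoders. Non-Gaussian additive noise tolerates $n^{2/(d+2)}$ dropouts with nearly central accuracy, and no additive decoder does better. A nonlinear protocol, whose messages can be read precisely only inside a crowd, attains the rest of the optimal trade-off. With few colluders and $d\le2$, it keeps nearly central accuracy when a quarter of the users drop out. When both dropouts and colluders are a constant fraction of the users, no key distribution improves on the known single-message shuffle rate by more than logarithmic factors.

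## I. Introduction

In differentially private distributed mean estimation (DP-DME), a server averages the vectors of $n$ users while learning little about any one of them. We consider protocols in which each user sends one message. We measure the squared error of the *sum*, which is of order $n$ under local DP and of order $1$ under central DP. Two resources are known to narrow this gap.

1. *Correlation.* Users agree offline on noise that nearly cancels in the sum. With $p$ dropouts, CorDP-DME [1] has error of order $p$, up to logarithmic factors.
2. *Anonymity.* A shuffler hides who sent each message. With independent randomizers, the optimal error is of order $n^{d/(d+2)}$ [2], [3].

The optimal CorDP-DME decoder weights all uploads equally, with a weight that depends only on their number [1, Proposition 1]. It would therefore work unchanged behind a shuffler. This suggests a question.

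> *What do dropouts and collusion cost a correlated privacy mechanism when the uploads are anonymous?*

Simply shuffling CorDP-DME gains at most logarithmic factors. Other correlated mechanisms gain polynomial factors. With $c$ colluding users and $\kappa=c+1$, the optimal error is $\tilde\Theta(1+\min\{\Psi_1,\Psi_2\})$, where

$$
\Psi_1=p\,n^{-2/(d+2)},\qquad
\Psi_2=\begin{cases}\kappa^{1/3}\sqrt{p/n},&d=1,\\[2pt] p^{1-2/d}\,\kappa^{4/(d(d+2))},&d\ge2.\end{cases}
\tag{1}
$$

This is polynomially smaller than both earlier rates whenever $p\ge n^{\Omega(1)}$ and $\min\{p,\kappa\}\le n^{1-\Omega(1)}$.

### A. Our Contributions

- We give a single-round protocol attaining this rate in every fixed dimension.
- We prove a matching converse for all key distributions, encoders and decoders, without assuming unbiasedness.
- We show that the optimal rate for additive decoders is $\tilde\Theta(1+\Psi_1)$. It is attained in the format of [1], where users add noise and the server sums.

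| Scheme | Correlated | Anonymous | Error, up to logarithms |
|---|---|---|---|
| CorDP-DME [1] | yes | no | $p$ |
| Single-message shuffle [2], [3] | no | yes | $n^{d/(d+2)}$ |
| Best additive decoder (Theorem 2) | yes | yes | $1+\Psi_1$ |
| Best scheme (Theorem 1) | yes | yes | $1+\min\{\Psi_1,\Psi_2\}$ |

### B. Related Work

*1) Correlated noise.* Chan, Shi and Song [4] gave an early non-interactive private aggregation protocol that tolerates failures. Vithana et al. [1] optimized correlated Gaussian noise for given dropout and collusion thresholds. Pathegama et al. [5] attained the central optimum under pure DP when all users respond. None of these works uses anonymity.

*2) The shuffle model.* Balle et al. [2] obtained the single-message rate for $d=1$, and Asi et al. [3] obtained it for general $d$. Takagi and Liew [6] study the optimal design of unbiased single-message randomizers. These results concern independent randomizers. Several separately shuffled messages per user give nearly central accuracy without keys [3], [7], so the one-message restriction is essential here.

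*3) Techniques.* Our decoy users form the privacy blanket of [2]. Lemma 2 extends the clone argument of Feldman, McMillan and Talwar [8] to allow a correlated side statistic. Using Shamir sharing [9] to reveal a report only when enough users agree comes from Prochlo [10] and STAR [11]. Dyadic partitions play a similar multiscale role in private synthetic data [12]. Lemma 3 is a reconstruction attack in the manner of Dinur and Nissim [13]. The lower bound for additive decoders adapts the counting arguments of [2], [3].

## II. Problem Formulation

User $i\in[n]$ holds $x_i$ in the Euclidean unit ball $\mathbb B^d$. An offline phase samples keys $(K_0,K_1,\dots,K_n)$ from an arbitrary joint distribution, independently of the data. The server holds $K_0$. User $i$ holds $K_i$, which includes its private coins, and uploads $Y_i=M_i(x_i,K_i)$. All spaces are standard Borel.

A set $\mathcal U$ of at least $n-p$ users responds. The server receives only the multiset $\langle Y_i\rangle_{i\in\mathcal U}$. A set $\mathcal U_{col}$ of at most $c$ users colludes with it. As in [1], both sets are arbitrary but do not depend on the keys.

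Two distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(\mathcal A)\le e^\epsilon Q(\mathcal A)+\delta$ and $Q(\mathcal A)\le e^\epsilon P(\mathcal A)+\delta$ for every event $\mathcal A$.

**Definition 1 (Privacy).** A scheme is *private* if, for all admissible $\mathcal U$ and $\mathcal U_{col}$, changing one honest input gives $(\epsilon,\delta)$-close distributions of the view
$$\big(K_0,\ (K_j)_{j\in\mathcal U_{col}},\ \langle Y_i\rangle_{i\in\mathcal U\setminus\mathcal U_{col}}\big).$$

This is the joint form of DP from [1, Appendix A], applied to the shuffled view. The conditional form in [1] reveals every other user's upload, which would undo the shuffling.

**Definition 2 (Error).** The error of a scheme with decoder $g$ is
$$V=\max_{|\mathcal U|\ge n-p}\ \sup_x\ \mathbb E\Big\|g\big(\langle Y_i\rangle_{i\in\mathcal U},K_0\big)-\sum_{i\in\mathcal U}x_i\Big\|^2 .$$
Let $V^*$ be its infimum over private schemes. A decoder is *additive* if $g=\sum_{i\in\mathcal U}\varphi_{|\mathcal U|}(Y_i,K_0)$ for some functions $\varphi_t$.

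Throughout, $d\ge1$, $\epsilon>0$ and $b_0>0$ are fixed, $n$ is sufficiently large, and
$$n^{-b_0}\le\delta\le\tfrac18,\qquad 1\le p\le n/4,\qquad 0\le c\le n/4 .$$
The minimax MSE for the mean is then $\Theta(V^*/n^2)$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d,\epsilon,b_0$. Tildes also hide powers of $\log n$.

## III. Anonymous Correlated Noise: A Geometric Interpretation

This section gives intuition for (1). The proofs do not rely on it.

View the shuffled uploads as a cloud of points. A message that locates its sender to precision $h$ is hidden only if other messages land nearby. If everyone else holds the same vector, about $h^{-d}$ of them must jump a constant distance to cover the domain. The total noise energy is then $nh^2+h^{-d}$, which is at best $n^{d/(d+2)}$. With independent noise, all of this energy enters the estimate. Keys cancel everything except the share $p/n$ belonging to the dropouts, which gives $\Psi_1$.

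Keys also allow a message to reveal a precise location only if many other users are nearby. Cover can then come from a short distance away. Colluders can fake a crowd, so a crowd must have about $\kappa$ members before it counts. At the scale where the domain has $m$ cells, the energy is about $m\cdot m^{-2/d}\kappa^{d/(d+2)}$.

For $d\ge2$ this is nondecreasing in $m$, and cancellation lets us stop refining at $m=p/\kappa$. For $d=1$ it decreases in $m$, and cancellation lets us start at $m=\sqrt{n/p}$. These two choices give $\Psi_2$.

## IV. Proposed Approach: The Anonymous Protocol

The parameters are $h\in(0,1]$ and integers $0\le J\le L\le\lceil\log_2n\rceil$. For a sufficiently large constant $C$, set
$$\epsilon'=\frac{\min\{\epsilon,1\}}{2L+1},\quad \delta'=\frac{\delta}{e(2L+3)},\quad \lambda=\frac{C\log(1/\delta')}{\epsilon'^2},\quad \rho=C\log n,$$
$$T=4e\lambda h^{-d-2},\qquad \gamma=\frac{4e\lambda}{n}\Big(\frac{2^J}{h}\Big)^d .$$

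Partition $[-1,1]^d$ dyadically. Level $\ell$ has $2^{d\ell}$ cells of diameter $r_\ell=2^{1-\ell}\sqrt d$, and $w_\ell(x)$ denotes the cell containing $x$. Define probability densities
$$\phi(z)\propto e^{-\|z\|},\qquad \psi(z)=(1-h^2)h^{-d}\phi(z/h)+h^2\phi(z).$$

**Offline phase.** All draws below are independent.

1. Each user is a *decoy* with probability $\gamma$, and is otherwise *regular*.
2. For $J\le k\le L$, the vector $E_{i,k}$ is $r_k$ times a draw from $\psi$. For a decoy, $E_{i,J}$ is instead $r_0$ times a draw from $\phi$.
3. For $J<k\le L$, draw $\xi_{i,k}$ with $\mathbb P(\xi_{i,k}>m)=T/m$ for $m\ge T$. A regular user's required crowd size at level $\ell$ is $\tau_{i,\ell}=\max\{2LT,\xi_{i,J+1},\dots,\xi_{i,\ell}\}$. For a decoy, $\tau_{i,\ell}=\infty$.
4. Let $N_i=E_{i,L}$ for a regular user and $N_i=\sum_kE_{i,k}$ for a decoy. The server receives $K_0=\sum_{i=1}^nN_i+G$, where $G\sim\mathcal N(0,\rho^2\lambda I_d)$.

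User $i$'s key consists of its own variables and the lock material of Section IV-C.

**Online phase.** User $i$ forms the noisy copies
$$X_{i,\ell}=x_i+\sum_{k=\ell}^LE_{i,k},\qquad J\le\ell\le L.$$
Its message contains $X_{i,J}$ in the clear. For each $\ell>J$ and each $m\in[n]$ with $m\ge\tau_{i,\ell}$, it also contains $X_{i,\ell}$ under a *lock* indexed by $(w_\ell(x_i),m)$. A lock $(w,m)$ opens when at least $m+c+2$ responding users use it.

Let $\ell_i$ be the deepest level that the server reads in message $i$. The estimate of the sum is $\sum_{i\in\mathcal U}X_{i,\ell_i}-K_0$.

### A. Main Results

**Proposition 1 (Protocol guarantee).** If $\gamma\le1/2$, the protocol is private and
$$V=\tilde O\Big(1+\frac pn\Big(\frac{2^J}{h}\Big)^d+ph^24^{-L}+(h^{-d}+\kappa h^2)\sum_{k=J}^{L-1}2^{(d-2)k}\Big).\tag{2}$$

The proof is in Appendix A. With suitable parameters, the protocol is optimal among all schemes up to logarithmic factors.

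**Theorem 1 (Minimax error).** With $\Psi_1,\Psi_2$ as in (1),
$$1+\frac{\min\{\Psi_1,\Psi_2\}}{\log n}\ \lesssim\ V^*\ \le\ \tilde O\big(1+\min\{\Psi_1,\Psi_2\}\big).$$

The proof is in Appendix B. Two corollaries follow by substitution.

**Corollary 1 (Nearly central accuracy).** $V^*=\tilde O(1)$ if and only if

- $p=\tilde O(\max\{n^{2/3},n\kappa^{-2/3}\})$, for $d=1$;
- $\min\{p/\sqrt n,\kappa\}=\tilde O(1)$, for $d=2$;
- $p=\tilde O(n^{2/(d+2)})$, for $d\ge3$.

**Corollary 2 (Many dropouts and many colluders).** If $p,c=\Theta(n)$, then $V^*=\tilde\Theta(n^{d/(d+2)})$.

In this regime the lower bounds of [2], [3] thus survive arbitrary correlated keys. The next result identifies when nonlinear decoding is needed.

**Theorem 2 (Additive decoders).**

(a) Every private scheme with an additive decoder has $V\gtrsim1+\Psi_1$, even if $c=0$.

(b) For every $c\le n/4$, error $\tilde O(1+\Psi_1)$ is attained by uploads $x_i+Z_i$ with data-independent noise, decoded by summation.

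(c) Suppose a private scheme has uploads $x_i+Z_i$, where the $Z_i\sim\mathcal N(0,\sigma^2I_d)$ are arbitrarily correlated, and has decoder $\alpha_{|\mathcal U|}\sum_iY_i$. Then $V\gtrsim p/\log n$.

The proof is in Appendix C. Part (c) covers shuffled CorDP-DME with any choice of its parameters.

### B. Example

The table lists the exponent of $n$ in the error.

| $d$ | $p$ | CorDP-DME | Shuffle, no keys | Best additive | Optimal, $c=\sqrt n$ | Optimal, $c=0$ |
|---|---|---|---|---|---|---|
| 1 | $n^{2/3}$ | 2/3 | 1/3 | 0 | 0 | 0 |
| 1 | $n/4$ | 1 | 1/3 | 1/3 | 1/6 | 0 |
| 2 | $n/4$ | 1 | 1/2 | 1/2 | 1/4 | 0 |
| 4 | $\sqrt n$ | 1/2 | 2/3 | 1/6 | 1/6 | 1/6 |
| 4 | $n/4$ | 1 | 2/3 | 2/3 | 7/12 | 1/2 |

### C. Key Generation for the Locks

Fix a prime $q>n$ and a Borel encoding of $\mathbb R^d$ into the sequence space $\mathbb V=\mathbb F_q^{\mathbb N}$. A uniformly random permutation $\pi$ of $[n]\subset\mathbb F_q$ assigns pseudonyms. Each lock $(w,m)$ has an independent uniformly random polynomial $f_{w,m}$ of degree at most $m+c$, with coefficients in $\mathbb V^n$.

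User $i$ receives $\pi(i)$. For every lock it also receives the *share* $f_{w,m}(\pi(i))$ and a *pad*, which is coordinate $\pi(i)$ of $f_{w,m}(0)$.

A message contains $\pi(i)$, the vector $X_{i,J}$, and one slot for each $(\ell,m)$ with $J<\ell\le L$ and $m\in[n]$. If $m\ge\tau_{i,\ell}$, the slot holds the share of lock $(w_\ell(x_i),m)$, together with the encoding of $X_{i,\ell}$ plus the pad. Otherwise the slot is uniformly random. A slot does not name its cell.

For each slot, the server finds all sets of $m+c+2$ messages whose shares lie on a polynomial of degree at most $m+c$. It evaluates that polynomial at zero and removes their pads.

## V. Conclusions and Limitations

Anonymity and correlation together give polynomially smaller error than the known schemes that use either alone. Theorem 1 determines how the gain depends on dropouts and collusion.

The bounds leave logarithmic gaps and do not track the dependence on $\epsilon$ or $d$. The factor $n^{-2/(d+2)}$ is useful only in low dimension. The model assumes a trusted shuffler and ideally sampled keys. The locks use infinite-precision messages and exhaustive decoding, so they establish only information-theoretic achievability. The additive scheme of Theorem 2(b) needs no locks, and each user uploads one vector in $\mathbb R^d$.

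## Appendix A: Proof of Proposition 1

We reduce the view to shuffled independent reports and one noisy sum. We then prove that these are private, and finally bound the error.

The density $\psi$ has second moment $O(h^2)$. Since $\phi$ is radially decreasing and $\log\phi$ is 1-Lipschitz,
$$h^2\phi\le\psi\le h^{-d}\phi,\qquad \psi(z+u)\ge e^{-1}h^{d+2}\psi(z)\quad\text{for }\|u\|\le1.\tag{3}$$

### Reduction to reports

Let $\mathcal H=\mathcal U\setminus\mathcal U_{col}$. The view depends only on inputs in $\mathcal H$, so suppose the neighboring datasets differ at user $1\in\mathcal H$. Let $n_w$ be the number of users of $\mathcal H\setminus\{1\}$ in cell $w$. These counts are the same for both datasets.

For $i\in\mathcal H$, let $D_i$ be the largest $\ell\in(J,L]$ with $\tau_{i,\ell}\le n_{w_\ell(x_i)}$, or $J$ if there is none. The left side is nondecreasing in $\ell$ and the right side is nonincreasing, so the inequality holds exactly for $J<\ell\le D_i$. Define the reports
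$$R_i^\ell=\Big(\ell,\ \big(w_k(x_i),\xi_{i,k}\big)_{J<k\le\ell},\ x_i+E_{i,\ell},\ (E_{i,k})_{k\ne\ell}\Big),\qquad R_i=R_i^{D_i}.$$
The pairs $(R_i,N_i)$ are independent across users, and $R_i$ determines $X_{i,\ell}$ for all $\ell\le D_i$.

**Lemma 1 (Locks).**

(a) Almost surely, the decoder opens exactly the locks $(w,m)$ used by at least $m+c+2$ responding users, and reads all their contents.

(b) The view can be sampled from
$$\Omega=\Big(\langle R_i\rangle_{i\in\mathcal H},\ \sum_{i\in\mathcal H}N_i+G\Big)$$
by a procedure that does not depend on $x_1$.

**Proof.** (a) Any $m+c+2$ users of one lock pass the interpolation test and determine its polynomial. In any other set of that size, each lock contributes at most $m+c+1$ shares, so all the shares are independent and uniform. They satisfy the required nontrivial linear relation over $\mathbb V^n$ with probability zero.

(b) A lock with $m>n_w$ is used by at most $m$ members of $\mathcal H$. Their shares, the colluders' shares and $f_{w,m}(0)$ are at most $m+c+1$ evaluations at distinct points, so they are independent and uniform. Different users have different coordinates of $f_{w,m}(0)$ as pads. The honest slots using this lock can therefore be replaced by independent uniform slots without changing the law of the view.

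If user $i$ uses a level-$\ell$ lock with $m\le n_w$, then $D_i\ge\ell$. Hence $R_i$ determines which of these locks it uses and what it places in them.

The procedure samples the polynomials and all variables of users outside $\mathcal H$. It assigns the remaining pseudonyms uniformly to the reports and fills in the slots. It obtains $K_0$ by adding $\sum_{i\notin\mathcal H}N_i$ to the second part of $\Omega$. ∎

### Privacy

**Lemma 2 (Clones with a side sum).** Let $(R_j,N_j)$ be independent pairs with $\|N_j\|\le\rho$, independent of $G$. Consider two experiments $b=0,1$ that differ only in the law of the first pair, with $R_1\sim Q_b$. Suppose that for each $j\ne1$ the law of $R_j$ is at least $\beta_jQ_0$ and at least $\beta_jQ_1$ as a measure, where $\sum_j\beta_j\ge\lambda$. Then the two laws of $(\langle R_j\rangle,\sum_jN_j+G)$ are $(\epsilon',\delta')$-close.

**Proof.** Generate the pair of user $j\neq1$ as follows. With probability $\beta_j$ the user is a *clone*: it picks a fair bit, its *type*, and draws $R_j$ from the corresponding $Q_0$ or $Q_1$. Otherwise it draws $R_j$ from the residual law. It then draws $N_j$ from its conditional law given $R_j$. User 1 has type $b$.

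Condition on the set of clones, of size $M$, and on the pairs of the non-clones $j\ne1$. The number $S$ of type-1 users has law $b+\mathrm{Bin}(M,1/2)$, so
$$\frac{\mathbb P_1(S=s)}{\mathbb P_0(S=s)}=\frac{s}{M+1-s}.$$
Call $(M,s)$ good if $|s-(M+1)/2|\le\epsilon'(M+1)/10$. For good pairs the ratio lies in $[e^{-\epsilon'/2},e^{\epsilon'/2}]$. Chernoff bounds for $M\ge\lambda/2$ and then for $S$ show that, in either experiment, $(M,S)$ is good with overall probability at least $1-\delta'/2$.

Fix a good pair. In both experiments the remaining reports are $s$ independent draws from $Q_1$ and $M+1-s$ from $Q_0$. They are dealt uniformly to the clones and user 1, subject to user 1 receiving type $b$.

Given the deal for $b=0$, swap user 1's report with a uniformly chosen type-1 report. The result has the law of the deal for $b=1$. Redraw $N_j$ for the two affected users only. Under this coupling the multisets agree, and the sums differ by at most $4\rho$.

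For $\epsilon_0<1$, Gaussian noise with standard deviation above $\Delta\sqrt{2\log(1.25/\delta_0)}/\epsilon_0$ makes any two points within distance $\Delta$ give $(\epsilon_0,\delta_0)$-close outputs [14, Theorem A.1]. For large $C$, the two conditional laws are therefore $(\epsilon'/2,\delta'/2)$-close. Combining this with the ratio bound and the probability of a bad pair proves the lemma. ∎

Replace each $N_i$ in $\Omega$ by zero if its norm exceeds $\rho$. The noise has exponential tails, so for large $C$ this changes $\Omega$ with probability at most $\delta'$. Let $\Omega_\ell$ be this truncated variable with user 1's report replaced by $R_1^{\min\{D_1,\ell\}}$. In particular, $\Omega_L$ is the truncated $\Omega$.

**Claim 1.** For $J<\ell\le L$, the laws of $\Omega_\ell$ and $\Omega_{\ell-1}$ are $(\epsilon',\delta')$-close.

**Proof.** The two variables agree unless $D_1\ge\ell$, so it suffices to condition on this event. It depends only on user 1's variables. It requires that user 1 is regular and that $\nu:=n_{w_\ell(x_1)}\ge2LT$. Let $Q_1$ and $Q_0$ be the conditional laws of $R_1^\ell$ and $R_1^{\ell-1}$. Under both, the listed $\xi$'s are independent and conditioned to be at most $\nu$.

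For each of the $\nu$ other users $j\in\mathcal H$ in $w_\ell(x_1)$, consider two events.

- $F_1$: the user is regular, $\xi_{j,k}\le\nu$ for $k\le\ell$, and, if $\ell<L$, $\xi_{j,\ell+1}>\nu$.
- $F_0$: the user is regular, $\xi_{j,k}\le\nu$ for $k<\ell$, and $\xi_{j,\ell}>\nu$.

They force $D_j=\ell$ and $D_j=\ell-1$, respectively. Each has probability at least
$$(1-\gamma)(1-LT/\nu)\,T/\nu\ge T/(4\nu).$$

Given $F_b$, the report $R_j$ has law $Q_b$ with $x_1$ replaced by $x_j$ in the noisy entry. Since $\|x_j-x_1\|\le r_\ell\le r_{\ell-1}$, (3) shows that this law is at least $e^{-1}h^{d+2}Q_b$. Lemma 2 applies with $\sum_j\beta_j=Th^{d+2}/(4e)=\lambda$. ∎

**Claim 2.** The laws of $\Omega_J$ under the two datasets are $(\epsilon',\delta')$-close.

**Proof.** A level-$J$ report lists no cell. By (3) and radial monotonicity, the density of $E_{1,J}$ is at most $(2^J/h)^d$ times the decoy density $r_0^{-d}\phi(\cdot/r_0)$. A shift of length at most $2$ changes the latter by a factor of at most $e$.

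Every other user is a decoy with probability $\gamma$, so Lemma 2 applies with $\beta_j=\gamma e^{-1}(h/2^J)^d=4\lambda/n$. There are $|\mathcal H|-1\ge n/4$ such users. ∎

Use Claim 1 to descend from $L$ to $J$, Claim 2 to change the input, and Claim 1 to ascend again. Together with the two truncations, this is a chain of at most $2L+3$ steps whose $\epsilon$-parameters sum to at most $\min\{\epsilon,1\}$. The additive term is at most $e(2L+3)\delta'=\delta$. Privacy follows from Lemma 1(b).

### Error

The estimation error equals
$$\sum_{i\in\mathcal U\text{ regular}}\ \sum_{k=\ell_i}^{L-1}E_{i,k}-\sum_{i\notin\mathcal U}N_i-G .$$
Condition on the set of decoys and on the $\xi$'s. These determine the $\ell_i$, and the displayed terms are then independent and centered. The mean squared error is therefore at most a constant times
$$\rho^2\lambda+p(\gamma+h^24^{-L})+h^2\sum_{k=J}^{L-1}4^{-k}\,\mathbb E\,\#\{i\in\mathcal U\text{ regular}:\ell_i\le k\}.\tag{4}$$

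Fix the set of decoys and a level-$(k+1)$ cell with $u$ responding regular users. We bound the number whose level-$(k+1)$ copy is unread. If $u<8LT+4(c+3)$, we use the bound $u$.

Otherwise let $m=\lceil u/4\rceil\ge 2LT$, and let $B$ count those with $\tau_{i,k+1}>m$. Then $\mathbb EB\le uLT/m\le4LT$. If $B\le u/2$, at least $u/2\ge m+c+2$ users use this cell's lock with threshold $m$, so at most $B$ copies are unread. If $B>u/2$, at most $2B$ are unread.

The expectation in (4) is thus $O(2^{dk}(LT+\kappa))$. Substituting $T$ and $\gamma$ gives (2). ∎

## Appendix B: Proof of Theorem 1

### Achievability

Apply Proposition 1 with the following parameters. In each case $\gamma\le\lambda n^{-\Omega(1)}$, so $\gamma\le1/2$.

1. For any $d$, take $h=1$, $J=L$ and $2^J\asymp n^{1/(d+2)}$. Then (2) is $\tilde O(1+\Psi_1)$.
2. For $d\ge2$ and $p\ge\kappa$, take $h=\kappa^{-1/(d+2)}$, $J=0$ and $2^{dL}\asymp p/\kappa$. Then (2) is $\tilde O(\kappa^{d/(d+2)}(p/\kappa)^{1-2/d})=\tilde O(\Psi_2)$. If $p<\kappa$, then $\Psi_2\ge p\kappa^{-2/(d+2)}\ge\Psi_1$ and the first choice suffices.
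3. For $d=1$, take $h=\kappa^{-1/3}$, $2^J\asymp\sqrt{n/p}$ and $L=\lceil\log_2n\rceil$. Then (2) is $\tilde O(1+\Psi_2)$.

### Converse

Fix a private scheme with error $V$, and let $e_1$ be the first basis vector. Take $x_1=\pm e_1$ with all other inputs zero, and test the sign of the first coordinate of the estimate. Markov's inequality and privacy give $1-V\le e^\epsilon V+\delta$, so
$$V\gtrsim1.\tag{5}$$

A server holding all the messages can simulate dropouts by deleting some of them.

**Lemma 3 (Reconstruction).** Fix the data and a set $A$ of $a\ge2$ users. Suppose one knows $K_0$, the multiset of all $n$ messages, and which messages come from $A$. Then one can attach a point $\hat x_i$ to each message of $A$ so that
$$\sum_{i\in A}\mathbb E\|\hat x_i-x_i\|^2\le24V\max\{1,a/p\}.$$

**Proof.** Let $t=\min\{p,\lfloor a/2\rfloor\}$. For each $t$-subset $\mathcal D\subseteq A$, let $F(\mathcal D)$ be the decoder's output on all messages minus its output with $\mathcal D$ deleted. This estimates $\sum_{i\in\mathcal D}x_i$ with mean squared error at most $4V$.

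Let $\hat x$ minimize the average over $\mathcal D$ of $\|F(\mathcal D)-\sum_{i\in\mathcal D}\hat x_i\|^2$. For any vectors $v_i$,
$$\operatorname{avg}_{\mathcal D}\Big\|\sum_{i\in\mathcal D}v_i\Big\|^2=\frac{t(a-t)}{a(a-1)}\sum_i\|v_i\|^2+\frac{t(t-1)}{a(a-1)}\Big\|\sum_iv_i\Big\|^2.\tag{6}$$
Hence the minimizer is unique and does not depend on how the messages are ordered.

Least squares is an orthogonal projection. For $v_i=\hat x_i-x_i$, the left side of (6) therefore has expectation at most $4V$. The first coefficient on the right is at least $t/(2a)$, and $a/t\le3\max\{1,a/p\}$. ∎

The lemma is strongest when $|A|$ is about $p$, but the server cannot tell which messages come from such a set. It also cannot simply substitute a guess for $A$, because accuracy is not guaranteed for dropout sets that depend on the keys. We instead give the server the true labels. We show that they have little entropy given its view, and yet reveal much about the inputs.

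**Lemma 4.** Let $m,k\ge1$ be integers with $k\le\kappa$ and $mk\le p$. Put $\theta=\min\{p/n,m^{-2/d}\}$. Then
$$V\gtrsim\frac{(mk)^{d/(d+2)}\theta^{2/(d+2)}}{\log n}.$$

**Proof.** Let $\mu=(mk/\theta)^{d/(d+2)}$. The numerator above equals $\mu\theta=mk\mu^{-2/d}$, and
$$m\le\mu\le\max\{n^{d/(d+2)},p\}\le n/4.$$
By (5) we may assume $\mu\ge16$. Put $s=\lfloor\mu/m\rfloor$, so that $\mu/2\le ms\le\mu$.

*The input distribution.* Using cubic grids, choose $2m$ finite sets, called *zones*, in the half of $\mathbb B^d$ with nonnegative first coordinate. Each zone has $\lceil8e^\epsilon\rceil s$ points. Distinct zones are at distance $\gtrsim m^{-1/d}$, and distinct points are at distance $\gtrsim\mu^{-1/d}$.

Assign roles to the users uniformly at random. Each zone gets $s$ *targets*. There are also $m$ groups of $k-1$ *fillers*, and the remaining users are *idle*. A uniformly random injection $\iota:[m]\to[2m]$ places group $j$ in zone $\iota(j)$. Targets and fillers hold independent uniform points of their zones, and idle users hold $-e_1$. The set $A$ of non-idle users has size $a=2ms+m(k-1)$, where $mk\le a\le n$.

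Group 1 colludes. Call the $m+1$ zones outside $\{\iota(2),\dots,\iota(m)\}$ *exposed*. With all users responding, define:

- $O$, the view with the honest messages in uniformly random order, together with the roles and $\iota(2),\dots,\iota(m)$;
- $\Gamma$, the labels of those messages, each giving the sender's zone or "idle";
- $\Xi$, the zone $\iota(1)$ together with the colluders' inputs.

Given $O$, $\Gamma$ and the honest inputs, $\Xi$ is a uniform exposed zone with independent uniform points in it. The server can thus sample $\Xi$ itself and compute the colluders' messages from their keys.

*Step 1: the labels have little entropy.* Suppose at most $n$ labels, from an alphabet of size at most $n$, can be guessed with $\eta$ expected mistakes. Then their conditional entropy is at most $1+2\eta\log n$ nats. This follows from Fano's inequality for each label, since the binary entropy of $u$ is at most $u\log n+1/n$.

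Given $(O,\Xi)$, apply Lemma 3 to all $n$ users. Idle and non-idle inputs are at distance at least $1$, so we can guess which messages are idle with $\lesssim Vn/p$ expected mistakes.

Given also which messages are truly idle, apply Lemma 3 to $A$. Since $a,p\ge mk$,
$$\sum_{i\in A}\mathbb E\|\hat x_i-x_i\|^2\le\frac{24Va}{mk}.\tag{7}$$
Guessing the nearest zone then makes $\lesssim m^{2/d}Va/(mk)$ expected mistakes. We have $n/p\le1/\theta$ and
$$\frac{m^{2/d}a}{mk}\le m^{2/d}+\frac{2\mu^{1+2/d}}{mk}\le\frac3\theta.$$
The chain rule now gives, for a constant $C'$,
$$H(\Gamma\mid O)=H(\Gamma\mid O,\Xi)\le2+\frac{C'V\log n}{\theta}.\tag{8}$$

*Step 2: the labels locate the targets.* Condition on all inputs, all keys and the set $\iota([m])$. These determine $A$ and the estimates in (7). Targets and fillers in a zone are exchangeable, and so are the groups. A uniformly chosen target of zone $\iota(1)$ is therefore uniform among the $m(s+k-1)\ge a/2$ users in the zones $\iota([m])$. By (7), its mean squared error is at most $48V/(mk)$.

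We may assume $V\le c_0mk\mu^{-2/d}$ for a small constant $c_0$, since otherwise the lemma holds. By Markov's inequality, rounding this target's estimate to the nearest point of its zone then recovers its input with probability at least $3/4$.

The honest messages labelled with an exposed zone are exactly those of its $s$ targets. For each exposed zone, the server can place the colluders there, run the reconstruction, and round these $s$ estimates. From $(O,\Gamma)$ and fresh coins it thus obtains a list of at most $s$ points for each exposed zone.

Enumerate the inputs of the targets in exposed zones as $u_1,\dots,u_{(m+1)s}$, in an order fixed by the roles and the exposed zones. Let $P_j$ be the probability that $u_j$ is on its zone's list. We have shown that the $P_j$ average at least $3/4$.

*Step 3: locating the targets requires entropy.* Fix $j$, and draw $\Gamma'$ from the conditional law of $\Gamma$ given $(O,u_{<j})$, using fresh coins. The list computed from $(O,\Gamma')$ is a randomized function of $(O,u_{<j})$, so it is $(\epsilon,\delta)$-DP in $u_j$.

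Fix the roles, the exposed zones and the other honest inputs. Compare each value of $u_j$ with one fixed value, and average over its zone. This shows that the list contains $u_j$ with probability at most
$$\frac{e^\epsilon s}{\lceil8e^\epsilon\rceil s}+\delta\le\frac14.$$

The relative entropy of $(O,u_{\le j},\Gamma)$ with respect to $(O,u_{\le j},\Gamma')$ is $I(\Gamma;u_j\mid O,u_{<j})$. By Pinsker's inequality it is at least $2(P_j-1/4)_+^2$. The chain rule and Jensen's inequality give
$$H(\Gamma\mid O)\ge\sum_jI(\Gamma;u_j\mid O,u_{<j})\ge\frac{(m+1)s}{2}\ge\frac\mu4 .$$
Since $\mu\ge16$, comparison with (8) yields $V\gtrsim\mu\theta/\log n$. ∎

To finish the converse, take $k=\min\{\kappa,p\}$.

- For $d\ge2$, let $m=\lfloor p/k\rfloor$. Then $mk\ge p/2$ and $\theta\ge\min\{p/n,(\kappa/p)^{2/d}\}$.
- For $d=1$, let $m=\lfloor\min\{p/k,\sqrt{n/p}\}\rfloor$. Then $\theta=p/n$ and $mk\ge\frac12\min\{p,\kappa\sqrt{n/p}\}$.

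In both cases Lemma 4 gives $V\gtrsim\min\{\Psi_1,\Psi_2\}/\log n$. Together with (5), this proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

**(a)** Put $\hat x_i=\varphi_{n-p}(Y_i,K_0)$. Identity (6), with $a=n$ and $t=n-p$, shows that for every dataset
$$\frac1n\sum_i\mathbb E\|\hat x_i-x_i\|^2\le v:=\frac{2V}{p}.\tag{9}$$
By (5), it suffices to show $v\gtrsim n^{-2/(d+2)}$, and we may assume $v\le1/16$. Choose $\gtrsim v^{-d/2}$ points $z\in\mathbb B^d$ with nonnegative first coordinate, such that the balls of radius $2\sqrt v$ around them are disjoint.

Apply (9) when everyone holds $z$. Some user $i$ then has $\hat x_i$ in the ball around $z$ with probability at least $3/4$. This remains true when all other users hold $-e_1$, because $\hat x_i$ does not depend on their inputs.

By privacy, when everyone holds $-e_1$, this ball contains some $\hat x_j$ with probability at least $e^{-\epsilon}/2$. Each such point has squared error at least $1/4$. Summing over the balls and using (9) gives $nv\gtrsim v^{-d/2}$, as required.

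**(b)** Use the first parameter choice in Appendix B. There are no locks, and $X_{i,J}=x_i+N_i$. Give $K_0$ to the users, and let user $i$ upload only $x_i+Z_i$, where $Z_i=N_i-K_0/n$. The new view is a function of the old one, so the scheme is private. With $u=|\mathcal U|$,
$$\mathbb E\Big\|\sum_{i\in\mathcal U}Z_i\Big\|^2=\frac{u(n-u)}{n}\,\mathbb E\|N_1\|^2+\frac{u^2}{n^2}\,\mathbb E\|G\|^2\lesssim p(\gamma+4^{-L})+\rho^2\lambda=\tilde O(1+\Psi_1).$$

**(c)** Consider the event that some upload has positive first coordinate. Its probability is at most $ne^{-1/(2\sigma^2)}$ when everyone holds $-e_1$, and at least $1/2$ when one user holds $e_1$. Privacy therefore forces $\sigma^2\gtrsim1/\log n$. Applying (9) to unit inputs, with $\alpha=\alpha_{n-p}$, gives
$$\frac{2V}{p}\ge(1-\alpha)^2+\alpha^2\sigma^2\ge\frac{\sigma^2}{1+\sigma^2}\gtrsim\frac1{\log n}.\qquad∎$$
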